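\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\E{{\bf E}}
\def\F{{\cal F}}
\def\X{{\cal X}}
\def\Err{{\cal E}}
\def\Cau{{\rm Cau}}
\def\Rad{{\rm Rad}}

\title{Online Regression with Signals from an Unknown Generator Using Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Online regression is considered in the case where the signals are independent draws from an unknown
distribution and the responses are arbitrary. For every bounded class of regression functions, an
algorithm is constructed whose expected square-loss regret is at most an absolute constant times
$1+v(T)+v(T/2)+v(T/4)+\dots$, where $v(n)$ is the expected minimax regret when all $n$ signals are
announced in advance. No algorithm has expected regret below $v(T)$. So whenever $v$ grows as a power,
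ignorance of the future signals and of their distribution costs only a constant factor. In general
the factor is $O(\ln T)$, and it can be as large as $\Omega(\ln T/\ln\ln T)$. For the absolute loss,
the minimax regret of every class is shown to equal its classical Rademacher complexity up to
absolute constants.
\end{abstract}

\section{Introduction}

In online regression, Predictor receives a signal $x_t$, announces a forecast, and then learns the
response $y_t$. After $T$ steps its total loss is compared with that of the best function in a given
class $\F$. The difference is called the regret.

What can be achieved depends strongly on how the signals are produced. If an adversary chooses them
online, then even the monotone functions on $[0,1]$ force linear regret. If the signals are announced
before the game (a fixed design), the same class admits regret of order $T^{1/3}$ up to a logarithmic
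factor (\citealt{KKM16}). Between these cases lies the model of \citet{LM09}: the signals are drawn
independently by a generator which Predictor does not know, and the responses remain arbitrary. The
fixed-design regret is a lower bound in this model. We study whether this bound can be attained for
a general class $\F$.

For binary classes of VC dimension $d$ and the absolute loss, \citet{LM09} obtained the regret
$O(\sqrt{dT\ln T})$. For a known distribution of signals, \citet{RST11} bounded the regret by the
classical Rademacher complexity. For an unknown distribution, \citet{WHGS23} introduced the notion of
regret used below and bounded it from below by the fixed-design regret. For mixable losses, such as the
square loss, their upper bounds are $O(d\ln^2T)$ for VC classes and $T^{p/(p+1)}$, up to logarithms,
for classes with fat-shattering dimension $O(\epsilon^{-p})$. For monotone functions the latter bound
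is $T^{1/2}$ rather than $T^{1/3}$.

Recently \citet{WS26} closed the gap for VC classes by replacing $d\ln^2T$ with $d\ln T$.
Regression classes of finite pseudo-dimension were studied by \citet{CY26} in the wider smoothed
model. Oracle-efficient algorithms were given by \citet{OKK26}, for a constrained adversary, and by
\citet{BH26}. To our knowledge, all existing bounds for general real-valued classes lose at least
logarithmic factors, and no upper bound in terms of the fixed-design regret itself was known.

Our algorithm resembles the method of \citet{VT23}. There the experts are not given beforehand: at every
step a new local model is fitted to past data, and exponential weights are applied to the growing
collection of models. With adversarial responses, a model fitted to the observed responses may be
useless. We fit our local models to the past signals equipped with \emph{artificial}
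responses. An expert is a history of such responses, recorded at several noise levels, and at each step
it branches into its possible continuations. For every $f\in\F$, some experts have responses that look
like noisy values of $f$. We show that their total weight and the accuracy of their models are both
controlled by the fixed-design regret.

The main result is Theorem~\ref{th-main}. It bounds the square-loss regret for every class by the sum
of the fixed-design regrets at the horizons $T,T/2,T/4,\dots$. No dimension, entropy or convexity
condition is imposed, and the signals need only be exchangeable. In particular, entropy
$O(\epsilon^{-p})$ with $p<2$ gives the regret $O(T^{p/(p+2)})$ without logarithms, and monotone
functions have the optimal regret $O(T^{1/3})$. Theorem~\ref{th-lip} determines the minimax regret of
every class under the absolute loss. Theorem~\ref{th-gap} shows that the sum in Theorem~\ref{th-main}
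cannot be replaced by its first term.

Several tools come from earlier work. Experts indexed by hypothetical responses were used by
\citet{BPS09}. Leave-one-out prediction goes back to \citet{HLW94}; it was combined with reversed
martingales by \citet{WHGS23} and \citet{ACSZ23}. Our aggregation rule is a form of algorithmic
chaining (\citealt{CL99}, \citealt{GG15}) with the weight update of \citet{CMS07}. The lower bound on
regret by an offset process is due to \citet{RS14}. Truncated squared distances come from the theory
of Bernoulli processes developed by Talagrand and by \citet{BL14}. The idea of integrating an
estimation error over the noise level to recover the supremum of a process appears in \citet{Z26}
for Gaussian processes, and Cauchy noise is used for Bernoulli processes in \citet{LZ26}.\footnote{These
two preprints are cited from memory. No statement from them is used without proof.}

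\section{Preliminaries}

\subsection{Online regression and fixed designs}

Let $\X$ be a measurable space and $\F$ a nonempty class of measurable functions $\X\to[-1,1]$. To
avoid questions of measurability we take $\F$ to be finite or countable.\footnote{It suffices that
$\F$ have a countable subclass whose restrictions to each finite set are dense among the restrictions
of $\F$. Passing to this subclass changes no regret. This applies, for example, to monotone and to
H\"older functions.} The horizon $T\ge2$ is known. We write $x^n=(x_1,\dots,x_n)$. The letter $C$
denotes absolute constants, not necessarily equal.

\medskip
\noindent{\bf Protocol 1}
{\small
\medskip\hrule\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item The signal $x_t\in\X$ is revealed.
\item Predictor announces a real number $\gamma_t$.
\item The response $y_t\in[-2,2]$ is revealed, and Predictor loses $(\gamma_t-y_t)^2$.
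\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

Strategies of Predictor are deterministic and measurable. The worst-case regret of a strategy on $x^n$ is
$$
R(x^n)=\sup_{y_1,\dots,y_n}\ \sup_{f\in\F}\ \sum_{t=1}^n\left((\gamma_t-y_t)^2-(f(x_t)-y_t)^2\right).
$$
Following \citet{WHGS23}, we bound $\E R(x^n)$ for random signals. Both suprema are inside the
expectation, so the responses and the function $f$ may depend on all the signals, including future
ones. A random sequence is exchangeable if its law is invariant under permutations. Independent
identically distributed (i.i.d.) signals are one example, and a fixed set in random order is another.

The \emph{fixed-design regret} $V(x^n)$ is the infimum of $R(x^n)$ over strategies chosen with
knowledge of $x^n$. It is zero for $n=0$. By definition, every strategy satisfies
\begin{equation}\label{trivial}
R(x^n)\ge V(x^n).
\end{equation}

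\begin{lemma}\label{lem-V}
1) $0\le V(x^n)\le V(x^{n+1})$.

2) Let $f\in\F$, and let $y_1,\dots,y_n\in[-2,2]$ be independent with $\E y_t=f(x_t)$. Then every
strategy satisfies $\E\sum_t(\gamma_t-f(x_t))^2\le R(x^n)$, and
$$
\E\sup_{h\in\F}\sum_{t=1}^n\left((f(x_t)-y_t)^2-(h(x_t)-y_t)^2\right)\le V(x^n).
$$
\end{lemma}

\emph{Proof.} 1) The response $y_{n+1}=f(x_{n+1})$ does not decrease the regret with respect to $f$.

2) Since $\gamma_t$ is independent of $y_t$, we have
$\E(\gamma_t-y_t)^2=\E(\gamma_t-f(x_t))^2+\E(f(x_t)-y_t)^2$. So the expected regret is the sum of
the two quantities in question. Both are nonnegative, hence each is at most $R(x^n)$. The second one
does not depend on the strategy. $\Box$

\subsection{Relative entropy and Cauchy noise}

Let $D(P\|Q)$ be the relative entropy. We use its chain rule and the Donsker--Varadhan inequality
\begin{equation}\label{DV}
\E_PU\le D(P\|Q)+\ln\E_Qe^U,
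\end{equation}
valid for every bounded measurable $U$.

For $u\in[-1,1]$, let $B(u)$ be the distribution on $\{-\frac32,\frac32\}$ with mean $u$. Each of its
atoms has mass at least $\frac16$. Let $\Cau(u,\sigma)$ be the law of $u+\sigma Z$, where $Z$ is a
standard Cauchy variable, with density $\frac1{\pi(1+z^2)}$. The scales of independent Cauchy
variables add under summation. We have
\begin{equation}\label{KL}
\begin{split}
D(B(u)\|B(v))&\le(u-v)^2,\\
D(\Cau(u,\sigma)\|\Cau(v,\sigma))&=\ln\left(1+\frac{(u-v)^2}{4\sigma^2}\right).
\end{split}
\end{equation}
The first relation holds because the $\chi^2$-divergence equals $(u-v)^2/(\frac94-v^2)$. For the
second, see \citet{CN19}.

Let $\psi$ be the Huber function: $\psi(z)=z^2/2$ for $|z|\le1$, and $\psi(z)=|z|-\frac12$ otherwise.
It is even, convex and continuously differentiable, and $|\psi'|\le1$. Its Bregman divergence
$$
\Lambda(z,w)=\psi(z)-\psi(w)-\psi'(w)(z-w)
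$$
satisfies $0\le\Lambda(z,w)\le2|z-w|$. The next lemma says that no rule recovers the noise $Z$ from
$\theta+Z$ accurately for two different values of $\theta$, even very distant ones.

\begin{lemma}\label{lem-two}
Let $G$ be a measurable real function, let $Z$ be standard Cauchy, and put
$\rho(\theta)=\E\Lambda(Z,G(\theta+Z))$. Then for all $\theta,\theta'$,
$$
\rho(\theta)+\rho(\theta')\ge\frac1{80}\min\{(\theta-\theta')^2,1\}.
$$
\end{lemma}

\emph{Proof.} After a shift we may take $\theta=u>0$ and $\theta'=-u$. Put
$J(z)=\psi(z-u)+\psi(z+u)-2\psi(z)\ge0$. For every $w$,
$$
\Lambda(z-u,w)+\Lambda(z+u,w)=J(z)+2\Lambda(z,w)\ge J(z).
$$
Therefore
$$
\rho(u)+\rho(-u)\ge\int\frac{J(z)\,dz}{\pi(1+(|z|+u)^2)}.
$$
If $u\le\frac12$, then $J(z)=u^2$ for $|z|\le\frac12$, and the integral is at least
$u^2/(2\pi)\ge(2u)^2/80$.

Let $u>\frac12$ and $|z|\le u/2$. Convexity and evenness give $\psi(u-z)+\psi(u+z)\ge2\psi(u)$ and
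$\psi(z)\le\psi(u)/2$. Hence $J(z)\ge\psi(u)\ge u/4$. The denominator is at most $25\pi u^2/4$, so
the integral is at least $1/(25\pi)\ge1/80$. $\Box$

\subsection{Aggregation of multilevel experts}

At the level $k$ we measure errors by the truncated squared distance
$$
\varphi_k(u,v)=\min\{4^k(u-v)^2,1\}.
$$
It is the square of a metric, so
\begin{equation}\label{triangle}
\varphi_k(u,w)\le2\varphi_k(u,v)+2\varphi_k(v,w).
\end{equation}
Given estimates $e^0,\dots,e^m\in[-1,1]$, define the \emph{clipped estimates} as follows: $g^0=e^0$,
and $g^k$ is the point of $[g^{k-1}-3\cdot2^{-k},\,g^{k-1}+3\cdot2^{-k}]$ nearest to $e^k$. They also
lie in $[-1,1]$.

\begin{lemma}\label{lem-clip}
Let $u\in[-1,1]$ and $\Phi=\sum_{k=0}^m2^{-k}\varphi_k(e^k,u)$. Then

1) $(g^0-u)^2\le4\Phi$;

2) $|g^m-u|\le2^{-m}+8\Phi$;

3) $\sum_{k=1}^m2^k(g^k-g^{k-1})^2\le18\Phi$;

4) $\sum_{k=0}^m2^{-k}\ln(1+4^k(g^k-u)^2)\le12\Phi$.
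\end{lemma}

\emph{Proof.} Item 1) follows from $|e^0-u|\le2$. Let $j$ be the first level with $|e^j-u|>2^{-j}$.
If there is none, put $j=\infty$ and $2^{-j}=0$. Let $\Phi'$ be the sum of $2^k(e^k-u)^2$ over the
levels $k<j$. Then $\Phi\ge\Phi'+2^{-j}$.

For $k<j$, induction gives $g^k=e^k$, since $|e^k-e^{k-1}|\le3\cdot2^{-k}$. These levels contribute
at most $6\Phi'$ to the sum in 3) and at most $\Phi'$ to the sum in 4).

For $k\ge j$ we have $|g^k-u|\le8\cdot2^{-j}$. Indeed, this distance is at most
$2^{1-j}+\sum_{i\ge j}3\cdot2^{-i}$ if $j\ge1$, and at most $2+3$ if $j=0$. This proves 2). The
levels $k\ge j$ contribute at most $\sum_{k\ge j}9\cdot2^{-k}=18\cdot2^{-j}$ to 3), and at most
$2^{-j}\sum_{i\ge0}2^{-i}(\ln65+i\ln4)\le12\cdot2^{-j}$ to 4). $\Box$

\medskip
A \emph{multilevel expert} is a point $\omega=(\omega^0,\dots,\omega^m)$ of a product space carrying a
prior distribution $Q$. At step $t$ it presents estimates $e^0_t,\dots,e^m_t\in[-1,1]$, where $e^k_t$
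depends only on $\omega^0,\dots,\omega^k$. Let $g^k_t$ be the clipped estimates, and put
$\Delta^0_t=g^0_t$ and $\Delta^k_t=g^k_t-g^{k-1}_t$ for $k\ge1$.

Each level has its own weight function, with $w^k_1(\omega)=1$. The forecast is
\begin{equation}\label{forecast}
\gamma_t=\sum_{k=0}^m\frac{\E_Q[w^k_t\Delta^k_t]}{\E_Q[w^k_t]}.
\end{equation}
When $y_t$ is known, put $\xi_t=2(\gamma_t-y_t)$, $q^0_t=\Delta^0_t-\gamma_t$ and $q^k_t=\Delta^k_t$
for $k\ge1$, and set
\begin{equation}\label{update}
w^k_{t+1}=w^k_t(1-\eta_k\xi_tq^k_t),\qquad\eta_k=2^k/288.
\end{equation}
Since $|\gamma_t|\le4$ and $|\xi_t|\le12$, we always have $|\eta_k\xi_tq^k_t|\le\frac12$.

Denote by $D_k(P\|Q)$ the relative entropy between the laws of $(\omega^0,\dots,\omega^k)$ under $P$
and $Q$. With $D_{-1}=0$, summing a geometric series gives
\begin{equation}\label{increments}
\sum_{k=0}^m2^{-k}D_k\le2\sum_{k=0}^m2^{-k}(D_k-D_{k-1}).
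\end{equation}

\begin{proposition}\label{prop-agg}
For any responses, any $u_1,\dots,u_n\in[-1,1]$ and any distribution $P$ on the experts,
\begin{multline*}
\sum_{t=1}^n\left((\gamma_t-y_t)^2-(u_t-y_t)^2\right)\\
\le288\sum_{k=0}^m2^{-k}\left(D_k(P\|Q)+\sum_{t=1}^n\E_P\varphi_k(e^k_t,u_t)\right)+12n2^{-m}.
\end{multline*}
\end{proposition}

\emph{Proof.} The numbers $\gamma_t$ and $\xi_t$ do not depend on $\omega$, so $w^k_t$ depends only on
$\omega^0,\dots,\omega^k$. Let $\bar q^k_t=\E_Q[w^k_tq^k_t]/\E_Q[w^k_t]$. By (\ref{update}),
$$
\ln\E_Qw^k_{n+1}=\sum_t\ln(1-\eta_k\xi_t\bar q^k_t)\le-\eta_k\sum_t\xi_t\bar q^k_t.
$$
By (\ref{DV}), the left-hand side is at least $\E_P\ln w^k_{n+1}-D_k$. Using $\ln(1-z)\ge-z-z^2$ for
$|z|\le\frac12$, we obtain
$$
\sum_t\xi_t(\bar q^k_t-\E_Pq^k_t)\le288\cdot2^{-k}D_k+2^{k-1}\sum_t\E_P(q^k_t)^2.
$$
Sum over $k$. The left-hand sides add up to $\sum_t\xi_t(\gamma_t-\E_Pg^m_t)$. Put
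$\Phi_t=\sum_k2^{-k}\varphi_k(e^k_t,u_t)$. By Lemma~\ref{lem-clip},
$$
\tfrac12(q^0_t)^2\le4\Phi_t+(\gamma_t-u_t)^2,\qquad
\sum_{k\ge1}2^{k-1}(q^k_t)^2\le9\Phi_t,
$$
and $\xi_t(g^m_t-u_t)\le12\cdot2^{-m}+96\Phi_t$. Hence
$$
\sum_t\left(\xi_t(\gamma_t-u_t)-(\gamma_t-u_t)^2\right)\le
288\sum_k2^{-k}D_k+109\sum_t\E_P\Phi_t+12n2^{-m}.
$$
The $t$th term on the left equals $(\gamma_t-y_t)^2-(u_t-y_t)^2$. $\Box$

\medskip
In Section~\ref{examples} we also use the Aggregating Algorithm (\citealt{Vov01}). For the square loss
on $[-2,2]$ and finitely many experts with prior probabilities $p_i$, its total loss exceeds that of
each expert $i$ by at most $8\ln(1/p_i)$.

\section{Algorithm for an unknown generator of signals}

\subsection{Local models}

Put $m=\lceil\log_2T\rceil$. Consider a family of signals $(x_a:a\in A)$ with $1\le|A|\le T$, where
repetitions are allowed. Write $f_a=f(x_a)$, and let $V_*(A)$ be the least value of $V$ over all
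orderings of the family.

The \emph{artificial responses} to the signal $x_a$ are a number $b_a\in\{-\frac32,\frac32\}$ and real
numbers $z^0_a,\dots,z^m_a$. The level $\omega^0$ consists of all $b_a$ and $z^0_a$. For $k\ge1$, the
level $\omega^k$ consists of all $z^k_a$. For $f\in\F$, let $P_f$ be the law under which all these
numbers are independent and
$$
b_a\sim B(f_a),\qquad z^k_a\sim\Cau(f_a,2^{-k}).
$$
A local model estimates $f_a$ from the responses to the other signals.

\begin{proposition}\label{prop-loo}
There are measurable estimates $e^k_a(A)\in[-1,1]$, $a\in A$, $0\le k\le m$, with the following
properties. The estimate $e^k_a(A)$ depends only on $x_a$ and on the unordered collection of triples
$(x_c,b_c,z^k_c)$, $c\in A\setminus\{a\}$. For every $f\in\F$, the errors
$$
\Err_k(A,f)=\sum_{a\in A}\E_{P_f}\varphi_k(e^k_a(A),f_a)
$$
satisfy
$$
\sum_{k=0}^m2^{-k}\Err_k(A,f)\le C\left(V_*(A)+\frac1T\right).
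$$
\end{proposition}

\emph{Proof.} Fix an enumeration of $\F$. Let $\F_A$ be its shortest initial segment that approximates
every $f\in\F$ to within $T^{-2}$ at all $x_a$, $a\in A$. This segment is finite, since subsets of
$[-1,1]^A$ are totally bounded. For $s>0$ and vectors $b,z$ indexed by $A$, let $\hat h(s,b,z)$ be the
first function in $\F_A$ minimizing
\begin{equation}\label{fit}
\sum_{a\in A}\left((h_a-b_a)^2+\frac1s\psi(s(z_a-h_a))\right).
\end{equation}

\emph{Step 1: the error of the fit, integrated over $s$.} Fix $f\in\F$. Let $b_a\sim B(f_a)$ and
standard Cauchy variables $Z_a$ be independent. Define
$$
M(s)=\max_{h\in\F_A}\sum_{a}\left((f_a-b_a)^2-(h_a-b_a)^2+
\frac{\psi(Z_a)-\psi(Z_a-s(h_a-f_a))}{s}\right).
$$
The maximum is attained at $\hat h=\hat h(s,b,f+Z/s)$. Each summand vanishes at $h_a=f_a$ and is
$6$-Lipschitz in $h_a\in[-1,1]$. Taking $h$ close to $f$ gives $M(s)\ge-6/T$.

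By convexity, the fraction in the definition of $M(s)$ is at most $\psi'(Z_a)(h_a-f_a)$. So the $a$th
summand is at most $(f_a-y_a)^2-(h_a-y_a)^2$, where $y_a=b_a+\psi'(Z_a)/2$. The variables $y_a$ are
independent, lie in $[-2,2]$ and have means $f_a$. Lemma~\ref{lem-V} gives $\E M(s)\le V_*(A)$.

As a maximum of finitely many continuously differentiable functions, $M$ is Lipschitz on
$[\frac12,2^m]$. Where it is differentiable, its derivative equals that of any function attaining the
maximum. Thus for almost all $s$,
$$
-M'(s)=\frac1{s^2}\sum_a\Lambda(Z_a,Z_a-s(\hat h_a-f_a)).
$$
Put $N_a(s)=\E\Lambda(Z_a,Z_a-s(\hat h_a-f_a))$. Integrating and taking expectations, we get
\begin{equation}\label{area}
\int_{1/2}^{2^m}\sum_aN_a(s)\frac{ds}{s^2}=\E\left[M(1/2)-M(2^m)\right]\le V_*(A)+\frac6T.
\end{equation}

\emph{Step 2: the estimates.} Fix $a$, $k$ and the responses $(b_c,z^k_c)$, $c\ne a$. For a trial
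value $v\in[-1,1]$ and $s\in[2^{k-1},2^k]$, complete these data using new independent standard Cauchy
variables $Z'_c$, $c\in A$:
$$
b'_a=\frac32,\quad z'_a=v+\frac{Z'_a}s,\qquad
b'_c=b_c,\quad z'_c=z^k_c+\left(\frac1s-2^{-k}\right)Z'_c\quad(c\ne a).
$$
Define
$$
r(v)=\int_{2^{k-1}}^{2^k}\E_{Z'}\Lambda\left(Z'_a,\,s(z'_a-\hat h_a(s,b',z'))\right)\frac{ds}{s^2}.
$$
For fixed $s$ and $Z'_c$, $c\ne a$, the second argument of $\Lambda$ has the form $G(sv+Z'_a)$, where
$G$ does not depend on $v$. The values of $\Lambda$ here are at most $4s$. Substituting
$\zeta=sv+Z'_a$ and applying dominated convergence, we see that $r$ is continuous. Let $e^k_a(A)$ be
its least minimizer on $[-1,1]$. This definition is measurable, does not involve $f$, and is symmetric
in the indices $c\ne a$.

\emph{Step 3: their errors.} Apply Lemma~\ref{lem-two} with $\theta=sv$ and $\theta'=sv'$. Since
$s\ge2^{k-1}$ and $\int_{2^{k-1}}^{2^k}s^{-2}ds=2^{-k}$, we obtain
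$$
r(v)+r(v')\ge\frac{2^{-k}}{320}\varphi_k(v,v').
$$
Hence $2^{-k}\varphi_k(e^k_a(A),f_a)\le640\,r(f_a)$.

Let the responses follow $P_f$, and let $v=f_a$. Since Cauchy scales add, $(b',z')$ has the law of
$(b,f+Z/s)$ conditioned on $b_a=\frac32$. This event has probability at least $\frac16$, and
$\Lambda\ge0$. Therefore
$$
\E_{P_f}r(f_a)\le6\int_{2^{k-1}}^{2^k}N_a(s)\frac{ds}{s^2}.
$$
It remains to sum over $a$ and $k$ and to use (\ref{area}). $\Box$

\medskip
The best function $f$ may depend on the order in which the signals arrive. To deal with this, we need
one law of the artificial responses that is close to every $P_f$. It is used only in the analysis.

\begin{proposition}\label{prop-ref}
For every family $A$ there is a law $Q_A$ of its artificial responses such that, for all $f\in\F$,
$$
\sum_{k=0}^m2^{-k}D_k(P_f\|Q_A)\le C\left(V_*(A)+\frac1T\right).
$$
\end{proposition}

\emph{Proof.} Choose an ordering of $A$ and a strategy whose worst-case regret on it is at most
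$V_*(A)+1/T$. Generate the level $0$ in this order. Let $\gamma_a$ be the forecast of the strategy,
given the preceding numbers $b_c$ as responses, truncated to $[-1,1]$. Draw $b_a\sim B(\gamma_a)$ and
$z^0_a\sim\Cau(\gamma_a,1)$ independently. Truncation does not increase the distance to $f_a$, so the
chain rule, (\ref{KL}) and Lemma~\ref{lem-V} give
$$
D_0\le\frac54\sum_a\E_{P_f}(\gamma_a-f_a)^2\le\frac54\left(V_*(A)+\frac1T\right).
$$
Let $g^k_a$ be the clipped estimates obtained from $e^0_a(A),\dots,e^k_a(A)$. Given the levels
$0,\dots,k$, draw $z^{k+1}_a\sim\Cau(g^k_a,2^{-k-1})$ independently for all $a$. Then
$$
D_{k+1}-D_k=\sum_a\E_{P_f}\ln(1+4^k(g^k_a-f_a)^2).
$$
By (\ref{increments}) and item 4) of Lemma~\ref{lem-clip},
$\sum_k2^{-k}D_k\le2D_0+12\sum_k2^{-k}\Err_k(A,f)$. Now apply Proposition~\ref{prop-loo}. $\Box$

\subsection{The algorithm and its regret}

We call the algorithm {\bf AR}, for artificial responses. At the beginning of step $t$, an expert is a
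sequence of artificial responses to $x_1,\dots,x_{t-1}$. It predicts with the local models fitted to
these responses, and the same models determine the prior probabilities of its continuations.

\medskip
\noindent{\bf Algorithm AR}
{\small
\medskip\hrule\medskip
\noindent Start with one expert, the empty sequence, with weights $w^0_1=\dots=w^m_1=1$.

\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Receive the signal $x_t$.
\item For every expert, compute $e^k_t=e^k_t(\{1,\dots,t\})$, $0\le k\le m$, by
Proposition~\ref{prop-loo}, and the clipped estimates $g^k_t$.
\item Announce the forecast (\ref{forecast}) and receive $y_t$.
\item {\bf Loss Update.} Change the weights by (\ref{update}).
\item {\bf Branching Update.} Replace every expert by all its continuations
$(b_t,z^0_t,\dots,z^m_t)$, which inherit its weights. Extend the prior $Q$ by drawing, independently
given the past,
$$
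b_t\sim B(g^0_t),\qquad z^k_t\sim\Cau(g^k_t,2^{-k}),\quad0\le k\le m.
$$
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

The algorithm is deterministic, because (\ref{forecast}) integrates over all experts. Its forecast at
step $t$ uses only $\F$, $T$, $x^t$ and $y_1,\dots,y_{t-1}$.

\begin{theorem}\label{th-main}
There is an absolute constant $C$ such that, for every class $\F$, every $n\le T$ and every
exchangeable sequence $x^n$, Algorithm {\bf AR} satisfies
$$
\E R(x^n)\le C\left(1+\sum_{j\ge0}\E V\left(x^{\lfloor n/2^j\rfloor}\right)\right).
$$
\end{theorem}

\emph{Proof. Step 1: elimination of the true responses.} Fix $x^n$, and regard the experts as complete
sequences of length $n$. This does not change (\ref{forecast}), since the integrands at step $t$
depend only on the artificial responses before step $t$. For $f\in\F$ put
$$
\delta_t(f)=\sum_{k=0}^m2^{-k}\E_{P_f}\varphi_k(e^k_t,f(x_t)).
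$$
Under $Q$, the levels $0,\dots,k$ are generated without reference to higher levels. By the chain rule
and (\ref{KL}),
$$
D_k(P_f\|Q)\le\sum_{t=1}^n\E_{P_f}\left[(g^0_t-f(x_t))^2+\sum_{i=0}^k\ln(1+4^i(g^i_t-f(x_t))^2)\right].
$$
Items 1) and 4) of Lemma~\ref{lem-clip} now give $\sum_k2^{-k}D_k(P_f\|Q)\le32\sum_t\delta_t(f)$.
Apply Proposition~\ref{prop-agg} with $P=P_f$ and $u_t=f(x_t)$. Since $\delta_t(f)$ does not depend on
the true responses,
\begin{equation}\label{reduction}
R(x^n)\le12+C\sup_{f\in\F}\sum_{t=1}^n\delta_t(f).
\end{equation}

\emph{Step 2: one block of steps.} Let $1\le N\le n$ and $I=\{\lfloor N/2\rfloor+1,\dots,N\}$. Note
that $\sum_{t\in I}1/t\le1$. We claim that
\begin{equation}\label{block}
\E\sup_{f\in\F}\sum_{t\in I}\delta_t(f)\le C\left(\E V(x^N)+\frac1T\right).
\end{equation}
By exchangeability, it suffices to prove this for the sequence $x_\pi=(x_{\pi(1)},\dots,x_{\pi(N)})$,
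where $(x_a:a\in A)$ is a fixed family of $N$ signals and $\pi$ is a uniformly random ordering of $A$.
Put $A_t=\{\pi(1),\dots,\pi(t)\}$. We attach the artificial responses to the elements of $A$ rather
than to the steps. By the symmetry in Proposition~\ref{prop-loo}, the estimate used at step $t$ is
then $e^k_{\pi(t)}(A_t)$.

Fix a level $k$ and all the artificial responses. We compare the estimates made from $A_t$ with those
made from the whole of $A$:
$$
l_t=\varphi_k\left(e^k_{\pi(t)}(A_t),e^k_{\pi(t)}(A)\right),\qquad
\bar l_t=\frac1t\sum_{a\in A_t}\varphi_k\left(e^k_a(A_t),e^k_a(A)\right).
$$
Given $\pi(t+1),\dots,\pi(N)$, the set $A_t$ is known and $\pi(t)$ is uniform on it. Since
$0\le l_t\le1$, the conditional expectation of $e^{l_t}$ is at most $1+2\bar l_t\le e^{2\bar l_t}$.
Revealing $\pi$ in reverse order, we find that $U_k=\sum_{t\in I}(l_t-2\bar l_t)$ satisfies
$\E_\pi e^{U_k}\le1$.

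Put $W_k(\pi)=\E_{Q_A}e^{U_k}$, with $Q_A$ from Proposition~\ref{prop-ref}. The law $Q_A$ does not
depend on $\pi$. Hence $\E_\pi W_k\le1$, and by Jensen's inequality
\begin{equation}\label{logW}
\E_\pi\ln W_k\le0.
\end{equation}
By (\ref{DV}), for every $\pi$ and every $f\in\F$ simultaneously,
$$
\sum_{t\in I}\E_{P_f}l_t\le2\sum_{t\in I}\E_{P_f}\bar l_t+D_k(P_f\|Q_A)+\ln W_k(\pi).
$$
Two applications of (\ref{triangle}) give
\begin{align*}
\sum_{t\in I}\E_{P_f}\varphi_k\left(e^k_{\pi(t)}(A_t),f_{\pi(t)}\right)
&\le2\sum_{t\in I}\E_{P_f}l_t+2\Err_k(A,f),\\
\E_{P_f}\bar l_t&\le\frac2t\left(\Err_k(A_t,f)+\Err_k(A,f)\right).
\end{align*}
Combine the last three inequalities, multiply by $2^{-k}$ and sum over $k$:
\begin{multline*}
\sum_{t\in I}\delta_t(f)\le\sum_k2^{-k}\left(8\sum_{t\in I}\frac{\Err_k(A_t,f)}t+10\Err_k(A,f)
+2D_k(P_f\|Q_A)\right)\\
+2\sum_k2^{-k}\ln W_k(\pi).
\end{multline*}
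By Lemma~\ref{lem-V}, $V_*(A_t)\le V(x_\pi)$ for all $t\le N$. So Propositions~\ref{prop-loo}
and~\ref{prop-ref} bound the first sum by $C(V(x_\pi)+1/T)$, uniformly in $f$. The second sum does not
depend on $f$, and its mean is nonpositive by (\ref{logW}). This proves (\ref{block}).

\emph{Step 3: summation.} The blocks with $N=\lfloor n/2^j\rfloor\ge1$, $j\ge0$, partition
$\{1,\dots,n\}$, and there are at most $T$ of them. Add the inequalities (\ref{block}) and use
(\ref{reduction}). $\Box$

\medskip
Let $v(n)$ be the supremum of $\E V(x^n)$ over all i.i.d.\ generators. Let $R^*_T$ be the minimax
regret, that is, the infimum over strategies of the supremum of $\E R(x^T)$ over the same generators.

\begin{corollary}\label{cor-minimax}
For every class $\F$,
$$
v(T)\le R^*_T\le C(1+v(T)\ln T).
$$
If $v(n)\le K(n/T)^\alpha v(T)$ for all $n\le T$, where $\alpha>0$, then
$$
v(T)\le R^*_T\le C\left(1+\frac{K}{1-2^{-\alpha}}\,v(T)\right).
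$$
\end{corollary}

\emph{Proof.} The lower bound is (\ref{trivial}). The sum in Theorem~\ref{th-main} has at most
$1+\log_2T$ nonzero terms, each at most $v(T)$. Under the growth condition it is dominated by a
geometric series. $\Box$

\subsection{Lipschitz losses}

Now replace the square loss by a loss $\lambda(\gamma,y)$ which is convex and $1$-Lipschitz in the real
variable $\gamma$, and define $R$ and $R^*_T$ accordingly. With independent fair signs $\varepsilon_t$,
put
$$
\Rad(x^n)=\E_\varepsilon\sup_{f\in\F}\sum_{t=1}^n\varepsilon_tf(x_t),\qquad
\Rad_n=\sup_{x^n}\Rad(x^n).
$$
The value $\Rad(x^n)$ does not depend on the order of the signals. By Jensen's inequality, it does not
decrease when a signal is added.

\begin{theorem}\label{th-lip}
For every class $\F$ there is a strategy such that, for every exchangeable sequence $x^T$,
$$
\E R(x^T)\le C\left(1+\sum_{j\ge0}\E\,\Rad\left(x^{\lfloor T/2^j\rfloor}\right)\right)
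\le C(1+6\Rad_T).
$$
For the absolute loss with responses in $[-1,1]$, we also have $R^*_T\ge(1-1/e)\Rad_T$.
\end{theorem}

\emph{Proof.} Use Algorithm {\bf AR} with the levels $k=-m,\dots,m$ and without the numbers $b_a$. The
lowest level has no responses and no weights, and its estimate is $e^{-m}=g^{-m}=0$. All other levels
are treated as the levels $k\ge1$ were before. Let $\xi_t$ be a subgradient of $\lambda(\cdot,y_t)$ at
$\gamma_t$. The preceding arguments change as follows.

(a) Items 2)--4) of Lemma~\ref{lem-clip} hold for the new range of levels with the same proof. Here
$j\ge0>-m$, because $|e^k-u|\le2\le2^{-k}$ for $k<0$. Item 1) is not needed.

(b) In Proposition~\ref{prop-agg}, the regret at step $t$ is at most $\xi_t(\gamma_t-u_t)$, where
$|\xi_t|\le1$. The term $(\gamma_t-u_t)^2$ came only from the weights of the lowest level, so it no
longer appears. The stated bound remains valid.

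(c) In Proposition~\ref{prop-loo}, delete the quadratic terms from (\ref{fit}) and from $M(s)$, and
integrate over $[2^{-m},2^m]$. Now
$$
\E M(s)\le\E\sup_{h\in\F}\sum_a\psi'(Z_a)(h_a-f_a)\le\Rad(A).
$$
The last inequality is Jensen's: one can choose independent fair signs with
$\E[\varepsilon_a|Z_a]=\psi'(Z_a)$. The lowest level contributes
$2^m\Err_{-m}(A,f)\le2^{-m}|A|$. Thus the bound becomes $C(\Rad(A)+|A|/T)$.

(d) In Proposition~\ref{prop-ref}, the construction of the lowest level is omitted, and $D_{-m}=0$. The
bound is again $C(\Rad(A)+|A|/T)$.

The proof of Theorem~\ref{th-main} now applies, with $C(\E\,\Rad(x^N)+N/T)$ on the right of
(\ref{block}). The terms $N/T$ add up to at most $2$. This gives the first inequality.

Repeat each of $n$ signals four times. The sum of four fair signs is symmetric and has mean absolute
value $\frac32$, so Jensen's inequality gives $\Rad_{4n}\ge\frac32\Rad_n$. Hence
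$\sum_j\Rad_{\lfloor T/2^j\rfloor}\le2\sum_{i\ge0}(2/3)^i\Rad_T=6\Rad_T$.

For the lower bound, take fair signs as responses. For $y=\pm1$ we have $|\gamma-y|\ge1-\gamma y$, with
equality if $|\gamma|\le1$. So $R(x^T)\ge\Rad(x^T)$ for every strategy. Fix any $T$ signals and let
the generator sample their indices uniformly. Each index occurs with the same probability, which is at
least $1-1/e$. Keep only the first occurrence of each index, and move the expectation over the set of
sampled indices inside the supremum. This shows that $\E\,\Rad(x^T)$ is at least $1-1/e$ times the
Rademacher complexity of the fixed signals. $\Box$

\subsection{Examples}\label{examples}

We return to the square loss. Say that $\F$ has \emph{entropy exponent} $p$ if there is $K$ with the
following property. For every $x^n$ and $0<\epsilon\le1$, there are at most $\exp(K\epsilon^{-p})$
vectors $u\in[-1,1]^n$ such that each $f\in\F$ satisfies $\sum_t(f(x_t)-u_t)^2\le n\epsilon^2$ for one
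of them. Fat-shattering dimension $O(\epsilon^{-p})$ implies this condition (\citealt{RV06}).

\begin{corollary}\label{cor-entropy}
Let $\F$ have entropy exponent $p>0$. For exchangeable signals, $\E R(x^T)$ for Algorithm {\bf AR} is
$O(T^{p/(p+2)})$ if $p<2$, $O(\sqrt T\ln T)$ if $p=2$, and $O(T^{1-1/p})$ if $p>2$. The constants
depend only on $K$ and $p$.
\end{corollary}

\emph{Proof.} By Theorem~\ref{th-main}, it suffices to obtain these rates for $V(x^n)$. Apply
Proposition~\ref{prop-agg} with $m=\lceil\frac1p\log_2n\rceil$ and the following experts. The
coordinate $\omega^k$ ranges over a net of radius $\epsilon_k=(4^kn)^{-1/(p+2)}$, and
$e^k_t=\omega^k_t$. Let $Q$ be uniform, and let $P$ be concentrated on the net points nearest to $f$.
Then $D_k-D_{k-1}\le K\epsilon_k^{-p}$ and
$\sum_t\varphi_k(e^k_t,f(x_t))\le4^kn\epsilon_k^2=\epsilon_k^{-p}$. By (\ref{increments}),
$$
V(x^n)\le C(K+1)\,n^{p/(p+2)}\sum_{k=0}^m2^{k(p-2)/(p+2)}+12n^{1-1/p}.
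$$
Summing the geometric series gives the three rates. $\Box$

\medskip
Bounded monotone functions have entropy exponent $1$ (\citealt{VW96}, Theorem~2.7.5). So online
isotonic regression with an unknown generator of signals and adversarial responses has regret
$O(T^{1/3})$. This order is optimal: averaging the forecasts turns regret $R$ on i.i.d.\ data into
squared estimation error $R/T$, and the minimax error for monotone regression has order $T^{-2/3}$.
In contrast with the model of \citet{KKM17}, only the signals are assumed to come in random order,
and not the signal--response pairs.

Next consider locally stationary data. Suppose that $\{1,\dots,T\}$ is divided into fixed but unknown
intervals $I_1,\dots,I_S$, and that the signals within each interval are exchangeable. Let $V_{i,j}$
be the expected fixed-design regret on the first $\lfloor|I_i|/2^j\rfloor$ signals of $I_i$.

\begin{corollary}
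There is a strategy, independent of the intervals and of $S$, whose expected worst-case regret with
respect to the best choice of a separate $f_i\in\F$ on each $I_i$ is at most
$$
C\left(S\ln T+\sum_{i=1}^S\sum_{j\ge0}V_{i,j}\right).
$$
\end{corollary}

\emph{Proof.} As in \citet{HS09} and \citet{VT23}, start a new expert at every step. Here it is a copy
of {\bf AR} with forecasts truncated to $[-2,2]$, which does not increase its loss. A composite expert
begins with the first copy and may switch at each step $t\ge2$ to the copy started at that step. Give
such a switch the prior probability $1/t$. The composite expert that switches exactly at the
beginnings of $I_2,\dots,I_S$ has prior probability at least $T^{1-S}\prod_{t=2}^T(1-1/t)=T^{-S}$.
The Aggregating Algorithm loses at most $8S\ln T$ more than this expert. Apply Theorem~\ref{th-main}
on each interval. $\Box$

\medskip
The last example shows that the factor $\ln T$ in Corollary~\ref{cor-minimax} is necessary up to
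$\ln\ln T$.

\begin{theorem}\label{th-gap}
For every sufficiently large $T$ there is a finite class $\F$ such that $V(x^T)\le C\ln T$ for all
$x^T$, while
$$
R^*_T\ge\frac{\ln^2T}{C\ln\ln T}.
$$
\end{theorem}

\emph{Proof.} Put $d=2\lceil\ln T\rceil\ge8$ and $L=\lfloor\ln T/\ln d\rfloor$. Consider words over the
alphabet $\{0,1\}^d$. A signal is a pair $(u,i)$, where $u$ is a word of length $l<L$, called the
depth, and $1\le i\le d$. For a word $w$ of length $L$, let $f_w(u,i)$ be the $i$th bit of the letter
$w_{l+1}$ if $u$ is a prefix of $w$, and $0$ otherwise. Let $\F$ consist of all $f_w$.

On $T$ given signals, $f_w$ is determined by the longest prefix of $w$ occurring among them and by the
next letter of $w$. It is zero if no prefix occurs. So there are at most $1+T2^d$ restrictions, and the
Aggregating Algorithm gives $V(x^T)\le8\ln(1+T2^d)\le C\ln T$.

Choose $w$ uniformly at random. The generator picks a depth with $\Pr\{\mbox{depth}\ge l\}=d^{-l}$ for
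$0\le l<L$, and an independent uniform index $i$. It outputs $i$ together with the prefix of $w$ of
the chosen depth. The responses are $y_t=f_w(x_t)$, so the best function has zero loss.

Call a step fresh if its signal is new and no earlier signal is deeper. This property depends only on
the depths and indices, which are independent of $w$. At a fresh step, $y_t$ is a fair bit given all
that Predictor has seen. So the expected loss at that step is at least $\frac14$.

Fix $l<L$ and $1\le r\le d/2$. The number of signals of depth at least $l$ is binomial with mean at
least $d$. By Chebyshev's inequality, the $r$th such signal arrives by step $T$ with probability at
least $\frac12$. Given this, the first $r$ of them all have depth exactly $l$ with probability at least
$1-r/d\ge\frac12$. Independently, the index of the $r$th differs from the previous $r-1$ indices with
probability at least $\frac12$. If all three events occur, the step is fresh. Distinct pairs $(l,r)$
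give distinct steps, so the expected number of fresh steps is at least $Ld/16$. Hence for some $w$ the
expected regret is at least $Ld/64$. $\Box$

\section{Conclusion}

A growing collection of local models fitted to artificial responses can replace advance knowledge of
the signals. Under the square loss, this costs a constant factor whenever the fixed-design regret grows
as a power of the horizon, and at most a logarithmic factor in general. Under the absolute loss, the
minimax regret of every class has the order of its Rademacher complexity, up to an additive constant.

The algorithm integrates over a continuum of experts, and we make no claim of computational efficiency.
The comparison with the fixed-design regret uses a range of responses wider than the range of the
class. It does not cover the unbounded logarithmic loss. When the fixed-design regret is
$O(d\ln T)$, Theorem~\ref{th-main} gives only $O(d\ln^2T)$, so it does not contain the bound of
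\citet{WS26} for VC classes.

\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2023)]{ACSZ23}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, N.~Zhivotovskiy. Optimal PAC bounds without uniform
convergence. \emph{FOCS}, 2023.

\bibitem[Bednorz and Lata{\l}a(2014)]{BL14}
W.~Bednorz, R.~Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Annals of Mathematics},
180, 2014.

\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al, S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.

\bibitem[Buzaglo and Hazan(2026)]{BH26}
G.~Buzaglo, E.~Hazan. Oracle-efficient online classification with stochastic inputs and adversarial
outputs. arXiv:2609.33760, 2026.

\bibitem[Cesa-Bianchi and Lugosi(1999)]{CL99}
N.~Cesa-Bianchi, G.~Lugosi. On prediction of individual sequences. \emph{Annals of Statistics}, 27, 1999.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, G.~Stoltz. Improved second-order bounds for prediction with expert advice.
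\emph{Machine Learning}, 66, 2007.

\bibitem[Chen and Yu(2026)]{CY26}
X.~Chen, Y.~Yu. Agnostic smoothed online regression with adversarial responses. arXiv:2609.32478, 2026.

\bibitem[Chyzak and Nielsen(2019)]{CN19}
F.~Chyzak, F.~Nielsen. A closed-form formula for the Kullback--Leibler divergence between Cauchy
distributions. arXiv:1905.10965, 2019.

\bibitem[Gaillard and Gerchinovitz(2015)]{GG15}
P.~Gaillard, S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.

\bibitem[Haussler et~al.(1994)]{HLW94}
D.~Haussler, N.~Littlestone, M.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115, 1994.

\bibitem[Hazan and Seshadhri(2009)]{HS09}
E.~Hazan, C.~Seshadhri. Efficient learning algorithms for changing environments. \emph{ICML}, 2009.

\bibitem[Kot{\l}owski et~al.(2016)]{KKM16}
W.~Kot{\l}owski, W.~Koolen, A.~Malek. Online isotonic regression. \emph{COLT}, 2016.

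\bibitem[Kot{\l}owski et~al.(2017)]{KKM17}
W.~Kot{\l}owski, W.~Koolen, A.~Malek. Random permutation online isotonic regression. \emph{NIPS}, 2017.

\bibitem[Lazaric and Munos(2009)]{LM09}
A.~Lazaric, R.~Munos. Hybrid stochastic-adversarial on-line learning. \emph{COLT}, 2009.

\bibitem[Liu and Zadik(2026)]{LZ26}
J.~Liu, I.~Zadik. A Bayesian proof of the Bernoulli theorem. Preprint, 2026.

\bibitem[Okoroafor et~al.(2026)]{OKK26}
P.~Okoroafor, R.~Kleinberg, M.~P.~Kim. Oracle-efficient hybrid learning with constrained adversaries.
arXiv:2603.04546, 2026.

\bibitem[Rakhlin and Sridharan(2014)]{RS14}
A.~Rakhlin, K.~Sridharan. Online non-parametric regression. \emph{COLT}, 2014.

\bibitem[Rakhlin et~al.(2011)]{RST11}
A.~Rakhlin, K.~Sridharan, A.~Tewari. Online learning: stochastic, constrained, and smoothed adversaries.
\emph{NIPS}, 2011.

\bibitem[Rudelson and Vershynin(2006)]{RV06}
M.~Rudelson, R.~Vershynin. Combinatorics of random processes and sections of convex bodies.
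\emph{Annals of Mathematics}, 164, 2006.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
A.~van der Vaart, J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Vovk(2001)]{Vov01}
V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.

\bibitem[V'yugin and Trunov(2023)]{VT23}
V.~V'yugin, V.~Trunov. Prediction of locally stationary data using expert advice. arXiv preprint, 2023.

\bibitem[Wu et~al.(2023)]{WHGS23}
C.~Wu, M.~Heidari, A.~Grama, W.~Szpankowski. Expected worst case regret via stochastic sequential
covering. \emph{Transactions on Machine Learning Research}, 2023. arXiv:2209.04417.

\bibitem[Wu and Szpankowski(2026)]{WS26}
C.~Wu, W.~Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d.\
features. arXiv:2611.00788, 2026.

\bibitem[Zadik(2026)]{Z26}
I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.

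\end{thebibliography}

\end{document}
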